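\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{Causal Disentanglement from Purely Observational Data\\ under Nonlinear Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal disentanglement seeks the latent causal variables that generate a set of measurements. Welch, Zhang and Uhler showed that one observational distribution identifies a nonlinear additive Gaussian noise model up to upstream layers, provided that the mixing is linear. A nonlinear mixing can absorb the causal mechanisms, and guarantees that allow one have typically relied on several environments or on pure children.

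We show that linearity can be dropped when the mechanisms lie, in every direction, outside the function class of the mixing. For piecewise affine mixing, we obtain the conclusions of Welch et al.\ under their latent assumptions unchanged. For semialgebraic, analytic or smooth injective mixing, we identify the upstream layers for every causal graph and for non-Gaussian as well as Gaussian noise. If the mechanisms within a layer are suitably distinct and at most one non-root node per layer has Gaussian noise, we also identify the whole graph, and each non-root variable up to its surrounding parents. That ambiguity cannot be reduced. Our conditions on the mechanisms hold for almost all shallow $\tanh$ networks of sufficient width under semialgebraic mixing, and for Baire-generic $C^2$ functions under smooth mixing.
\end{abstract}

\section{Introduction}

Many high-dimensional measurements are driven by a few latent variables that act on one another. Recovering these variables is the aim of causal disentanglement, also called causal representation learning. Even independent latent variables cannot be recovered from an unrestricted nonlinear mixture \cite{hp}. Most guarantees therefore use interventions or other changes of environment \cite{ahuja,varici,jin,ng}.

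Welch, Zhang and Uhler \cite{wzu} showed that observational data suffice for a partial recovery. Their latent variables satisfy $Z_i=f_i(Z_{pa(i)})+\cE_i$ with nonlinear mechanisms $f_i$ and Gaussian noises $\cE_i$, and the observations are $X=HZ$ for a matrix $H$. Their main theorem recovers each variable up to a linear combination of its own and higher layers of the graph. They describe linear mixing as essential to their guarantees, and they propose non-Gaussian noise as future work.

Nonlinear mixing does pose a real obstacle. If the map from $\cE$ to $Z$ is itself an admissible mixing, then the empty graph explains the data \cite{ong}. This suggests measuring the nonlinearity of a mechanism \emph{relative to the class of mixings}. A $\tanh$ network is transcendental, so no polynomial or ReLU network can undo it. A typical $C^2$ function is nowhere smooth, so no smooth map can undo it. We show that such a gap can be read off the score function: the score belongs to the mixing class along exactly those directions that move only leaf variables.

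\paragraph{Contributions and Organization.}
Section~\ref{sec:setup} defines the model for four classes of mixing functions, and Section~\ref{sec:id} states the results.
\begin{itemize}
\item Theorem~\ref{thm:layers} gives identifiability up to upstream layers in all four classes. Its piecewise affine case contains Theorems~1 and~2 of \cite{wzu}. The other three cases also allow non-Gaussian noise.
\item Theorems~\ref{thm:noise} and~\ref{thm:graph} go beyond layers. Under further conditions they identify the non-root noises, the graph, and the non-root variables up to surrounding parents.
\item Proposition~\ref{prop:imp} shows that the remaining ambiguities occur.
\end{itemize}
Section~\ref{sec:ex} verifies our conditions for two large families of mechanisms, and Section~\ref{sec:disc} discusses limitations.

\subsection{Related Work}

\paragraph{Causal disentanglement.}
The closest work is \cite{wzu}, from which we take the notion of layers and the strategy of removing leaves repeatedly. Its results extend to the full-rank polynomial mixings that reduce to linear ones \cite{ahuja}. For nonlinear mixing, Ong et al.\ \cite{ong} show that a coordinate-wise distortion preserving the additive noise structure is affine on non-root variables, and that a general mixing can erase an edge. Kori et al.\ \cite{kori} model the latent law as a Gaussian mixture and compare models that share a graph or an ordering. Kong et al.\ \cite{kong} allow nonlinear maps but require pure children. Identification up to surrounding parents comes from the literature on soft interventions \cite{varici,jin}. Ng et al.\ \cite{ng} attain it for additive noise models under nonparametric mixing, using more environments than latent variables. We reach a comparable conclusion from one environment, in exchange for a gap between mechanisms and mixing that they do not need. Table~\ref{tab} gives a comparison.

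\begin{table}[t]
\centering\small
\caption{\textbf{Guarantees for latent additive noise models without pure children.} The last two rows need the conditions on mechanisms given in the text. The last row allows at most one Gaussian non-root noise per layer.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
 & Environments & Mixing & Noise & Identified\\
\midrule
\cite{ng} & More than $n$ & Nonparametric & Gaussian & Graph\\
\cite{wzu} & One & Linear & Gaussian & Layers\\
Theorem~\ref{thm:layers} & One & Piecewise affine & Gaussian & Layers\\
Theorem~\ref{thm:layers} & One & Semialgebraic, analytic, smooth & Gaussian or not & Layers\\
Theorem~\ref{thm:graph} & One & Semialgebraic, analytic, smooth & See caption & Graph\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Nonlinear mixing with a single distribution.}
Kivva et al.\ \cite{kivva} identify piecewise affine decoders up to an affine map when the prior is a Gaussian mixture, and Wu \cite{wu} treats discontinuous and non-injective decoders for such priors. Our Lemma~\ref{lem:pa} is an analogue for additive noise priors, whose densities need not be analytic. The idea that a smooth mixing cannot hide singularities of a density appears in Barin-Pacela et al.\ \cite{barin}, and in Manring and Huang \cite{manring}, who identify independent Laplace-like sources under analytic mixing. In our setting all noise densities are smooth, and the information comes from the dependence between variables. Under semialgebraic mixing the latent density may even be analytic.

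\paragraph{Scores in causal discovery.}
Rolland et al.\ \cite{rolland} detect leaves from the Jacobian of the score when the causal variables are observed, and Montagna et al.\ \cite{montagna} treat non-Gaussian noise. Lemma~2 of \cite{wzu} carries the first criterion through a linear mixing. It tests whether a second derivative is constant, which a nonlinear change of coordinates does not preserve. Our Lemma~\ref{lem:leaf} replaces it with a test that is preserved.

\section{Setup}\label{sec:setup}

We observe $X\in\R^d$, generated from latent variables $Z\in\R^n$ with a directed acyclic graph $\cG$. Both $n$ and $\cG$ are unknown. We work in one of four settings. Each specifies a class of mixings, and the last three also specify which functions on open sets are called \emph{regular}.
\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Mixing class & Regular functions\\
\midrule
(PA) & piecewise affine, finitely many polyhedral pieces & \\
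(SA) & semialgebraic & Nash\\
(AN) & real-analytic immersions & real-analytic\\
(SM) & $C^\infty$ immersions & $C^\infty$\\
\bottomrule
\end{tabular}
\end{center}
A map is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. Examples are polynomials of any degree, ReLU networks, and their compositions. A function $\phi$ is Nash if it is analytic and locally satisfies $P(x,\phi(x))=0$ for a nonzero polynomial $P$.

Regularity is a local property. It is preserved by arithmetic operations, composition, differentiation and fixing of variables, and the inverse and implicit function theorems hold within each class \cite{bcr}. A function is \emph{regular along coordinate $\ell$} if it is regular on every open segment in its domain parallel to the $\ell$-th axis.

\begin{assumption}[\textbf{Injective mixing}]\label{a:mix}
$X=g(Z)$, where $g$ belongs to the mixing class and is a homeomorphism from $\R^n$ onto a relatively closed subset of a fixed open set $\mathcal X\subseteq\R^d$.
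\end{assumption}

\begin{assumption}[\textbf{Additive noise model}]\label{a:anm}
$Z_i=f_i(Z_{pa(i)})+\cE_i$ for all $i$, where $f_i=0$ for roots and the $\cE_i$ are independent with densities $q_i=e^{-\psi_i}$.
In (PA), $f_i\in C^2$ and $\cE_i\sim\mathcal N(0,\sigma_i^2)$.
In the other settings, $f_i\in C^1$, $\psi_i'$ is regular on $\R$, $\psi_i''$ does not vanish identically on any interval, and $q_i(x)\to0$ as $|x|\to\infty$.
\end{assumption}

Gaussian and Student noises are allowed in (SA). Settings (AN) and (SM) also allow, for example, logistic, Gumbel and Gaussian mixture noises. The noise laws are unknown and may differ between nodes.

\begin{assumption}[\textbf{Directional irregularity}]\label{a:irr}
Let $i$ be any non-root. In (PA), there is no $v\ne0$ in $\R^{pa(i)}$ with $\partial_v^2f_i\equiv0$. In the other settings, there is no regular diffeomorphism $\Gamma$ from an open box onto an open subset of $\R^{pa(i)}$ such that $f_i\circ\Gamma$ is regular along one of the coordinates.
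\end{assumption}

In (PA), Assumptions~\ref{a:anm} and~\ref{a:irr} are the latent assumptions of \cite{wzu}: no mechanism is affine along a family of parallel lines. In the other settings, no mechanism may be regular along a regular family of curves that fills an open set.

\paragraph{Estimators.}
A \emph{candidate} is a model $(\hat g,\hat\cG,\hat f,\hat\psi)$ that satisfies Assumptions~\ref{a:mix} and~\ref{a:anm} in the same setting and gives the same law of $X$. Hats mark its quantities. Its estimates are $\hat Z=\hat g^{-1}(X)$ and $\hat\cE_i=\hat Z_i-\hat f_i(\hat Z_{\widehat{pa}(i)})$. The images of $g$ and $\hat g$ both equal the support of $X$ in $\mathcal X$. Hence
\[
T=\hat g^{-1}\circ g
\]
is a homeomorphism with $\hat Z=T(Z)$, the two latent dimensions agree, and $T$ and $T^{-1}$ belong to the mixing class.

\paragraph{Graph notation.}
We write $pa(i)$ and $ch(i)$ for parents and children. As in \cite{wzu}, $layer(k)$ consists of the nodes whose longest directed path to a leaf has length $k$. Its size is $n_k$, and its set of non-roots is $N_k$. The vectors $Z_{\ge k}$ and $Z_{>k}$ collect the layers with the indicated indices. The \emph{surrounding parents} of $i$ are $sur(i)=\{j\in pa(i):ch(i)\subseteq ch(j)\}$ \cite{varici,jin}.

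\section{Identifiability Results}\label{sec:id}

Section~\ref{sec:notions} defines what is to be recovered, Section~\ref{sec:score} establishes recovery, and Section~\ref{sec:imp} describes its limits. All statements concern the exact law of $X$. Proofs are in Appendix~\ref{app:id}.

\subsection{Nonlinear Layer-wise Transformations}\label{sec:notions}

\begin{definition}[\textbf{Recovery up to upstream layers}]
A candidate recovers $Z$ up to upstream layers if, for every $k$, we have $\hat n_k=n_k$ and $\hat Z_{\ge k}=T^{(k)}(Z_{\ge k})$ for a homeomorphism $T^{(k)}$.
\end{definition}

For linear $T$ this says that $T$ is block triangular with respect to the layers, which is the notion used in \cite{wzu}. The next notion is much finer.

\begin{definition}[\textbf{Recovery up to surrounding parents}]
A candidate recovers the model up to surrounding parents if, after relabeling its nodes, $\hat\cG=\cG$ and every non-root $i$ satisfies
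\[
\hat\cE_i=c_i\cE_i+d_i,\qquad \hat Z_i=c_iZ_i+\phi_i(Z_{sur(i)})
\]
for constants $c_i\ne0$ and $d_i$ and a function $\phi_i$.
\end{definition}

\subsection{Identification via Regularity of the Score}\label{sec:score}

Let $s_Z=\nabla\log p_Z$ be the score and let $e_i(z)=z_i-f_i(z_{pa(i)})$. Then
\begin{equation}\label{eq:score}
[s_Z]_i=-\psi_i'(e_i)+\sum_{c\in ch(i)}\psi_c'(e_c)\,\partial_if_c .
\end{equation}
Scores transform by a standard formula (see, e.g., \cite{varici}). What matters here is that its coefficients are regular. Call an open subset of $\R^n$ \emph{large} if its complement lies in the zero set of a nonzero polynomial.

\begin{lemma}\label{lem:cov}
In (SA), (AN) and (SM), $T$ restricts to a regular diffeomorphism between large sets $\Omega$ and $\hat\Omega$. On $\Omega$,
\[
s_Z=DT^\top(s_{\hat Z}\circ T)+\nabla\log|\det DT|,
\]
and both $DT$ and $\nabla\log|\det DT|$ are regular.
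\end{lemma}

When only leaves move, every $f_c$ and $\partial_if_c$ in \eqref{eq:score} stays constant, so the score varies regularly. The main step is the converse: irregularities of different mechanisms cannot cancel.

\begin{lemma}\label{lem:leaf}
In (SA), (AN) and (SM), let the true model satisfy Assumptions~\ref{a:mix}--\ref{a:irr}. All entries of $s_{\hat Z}$ are regular along coordinate $\ell$ on $\hat\Omega$ if and only if the non-leaf coordinates of $T^{-1}(\hat z)$ do not depend on $\hat z_\ell$.
\end{lemma}

In (PA) we show instead that $T$ has no kinks. This does not use Assumption~\ref{a:irr}.

\begin{lemma}\label{lem:pa}
In (PA), $T$ is affine for every candidate.
\end{lemma}

It follows that no candidate has more leaves than the true model. If it has equally many, its non-leaf variables are an invertible function of the true ones. Repeating the argument gives the main theorem.

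\begin{theorem}\label{thm:layers}
In any of the four settings, let the true model satisfy Assumptions~\ref{a:mix}--\ref{a:irr}.
\begin{enumerate}
\item[(a)] Every candidate satisfies $(\hat n_0,\hat n_1,\dots)\le(n_0,n_1,\dots)$ in lexicographic order. Equality holds if the candidate satisfies Assumption~\ref{a:irr}.
\item[(b)] Every candidate attaining equality recovers $Z$ up to upstream layers.
\item[(c)] In (PA), such a candidate has affine $T$, and the noise vector of each of its layers is a fixed invertible linear transformation of the noise vector of the corresponding true layer.
\end{enumerate}
\end{theorem}

Thus Assumption~\ref{a:irr} need not be imposed on the fitted model. It suffices to choose, among the models that fit the data, one with lexicographically largest layer sizes.

To look inside a layer, we exclude mechanisms that are regular functions of one another.

\begin{assumption}[\textbf{Distinct mechanisms}]\label{a:dist}
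For every $k$ and $i\in N_k$, there is no nonempty open set of values $y$ of $Z_{>k}$ on which $f_i(y)=\Phi\big(y,(f_j(y))_{j\in N_k\setminus\{i\}}\big)$ for a regular $\Phi$.
\end{assumption}

For a layer with $|N_k|\le1$, this follows from Assumption~\ref{a:irr}.

\begin{theorem}\label{thm:noise}
In (SA), (AN) or (SM), let the true model and a candidate satisfy Assumptions~\ref{a:mix}--\ref{a:dist}. For every $k$, we have $|\hat N_k|=|N_k|$ and
\[
\hat\cE_{\hat N_k}=M_k(Z_{>k})\,\cE_{N_k}+\mu_k(Z_{>k}),
\]
where $M_k$ and $\mu_k$ are continuous and each matrix $M_k(y)$ is invertible. If both noise vectors are standard Gaussian, then $M_k(y)$ is orthogonal and $\mu_k=0$. If at most one entry of $\cE_{N_k}$ is Gaussian, then $M_k$ is a constant scaled permutation matrix and $\mu_k$ is constant.
\end{theorem}

Once an individual noise is known, its parents are determined by the directions in which it is irregular. This yields the graph.

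\begin{theorem}\label{thm:graph}
Under the hypotheses of Theorem~\ref{thm:noise}, suppose that each $\cE_{N_k}$ has at most one Gaussian entry. Then the candidate recovers the model up to surrounding parents. For a root $r$, the estimate $\hat Z_r$ is a function of $\{Z_j:ch(r)\subseteq ch(j)\}$. It is an invertible function of $Z_r$ alone if no other root has the same children as $r$.
\end{theorem}

For example, a chain $Z_1\to\dots\to Z_n$ has one node per layer, so Assumptions~\ref{a:mix}--\ref{a:irr} suffice even when all noises are Gaussian. Every variable except the leaf is then recovered individually.

\subsection{Impossibility Results}\label{sec:imp}

Let $Q(t)$ be any $2\times2$ rotation matrix whose entries are rational functions of $t\in\R$.

\begin{proposition}\label{prop:imp}
Consider (SA), (AN) or (SM).
\begin{enumerate}
\item[(a)] If Assumptions~\ref{a:mix} and~\ref{a:anm} hold with polynomial mechanisms, there is a candidate with no edges.
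\end{enumerate}
If the true model satisfies Assumptions~\ref{a:mix}--\ref{a:dist}, each of the following defines a candidate that also satisfies them.
\begin{enumerate}
\item[(b)] For any graph, replace each non-root $Z_i$ by $Z_i+\phi_i(Z_{sur(i)})$, with arbitrary polynomials $\phi_i$.
\item[(c)] For $2\leftarrow1\to3$ with standard Gaussian noises, rotate $(Z_2,Z_3)$ by $Q(Z_1)$.
\item[(d)] For $1\to3\leftarrow2$ with standard Gaussian noises, rotate $(Z_1,Z_2)$ by $Q(Z_1^2+Z_2^2)$.
\end{enumerate}
\end{proposition}

Part (a) is the absorption argument of \cite{ong}. It shows that in these settings Assumption~\ref{a:irr} cannot be replaced by the nonlinearity condition of \cite{wzu}. Part (b) shows, as in \cite{jin}, that surrounding parents cannot be removed for any graph. Part (c) shows that $M_k$ can depend on upstream variables. Part (d) uses a rotation from \cite{hp} to show that roots with equal children can remain entangled.

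\section{Mechanisms That Satisfy the Assumptions}\label{sec:ex}

Assumptions~\ref{a:irr} and~\ref{a:dist} concern only the mechanisms. The next result, proved in Appendix~\ref{app:ex}, shows that they are typical in two senses.

\begin{proposition}\label{prop:ex}
Fix any graph $\cG$.
\begin{enumerate}
\item[(a)] For each non-root $i$, let $f_i(x)=\sum_{k=1}^{K_i}a_{ik}\tanh(w_{ik}^\top x+b_{ik})$ with $K_i\ge|pa(i)|$. In (SA), Assumptions~\ref{a:irr} and~\ref{a:dist} hold for Lebesgue-almost all parameters.
\item[(b)] Give the product of the spaces $C^2(\R^{pa(i)})$ over non-roots the topology of $C^2$ convergence on compact sets. It contains a dense $G_\delta$ set on which Assumptions~\ref{a:irr} and~\ref{a:dist} hold in (SA), (AN) and (SM).
\end{enumerate}
\end{proposition}

By part (b), for a generic member of the latent model class of \cite{wzu}, identifiability up to upstream layers survives every smooth mixing allowed by Assumption~\ref{a:mix}.

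\section{Discussion}\label{sec:disc}

We have shown that observational identifiability of causal layers needs neither linear mixing nor Gaussian noise. A gap between the mechanisms and the mixing class suffices, and under further conditions the same gap identifies the graph.

The results have three limitations. First, the mixing class must be specified, and a larger class demands more of the mechanisms: in (SM) they must be nowhere smooth. Second, Assumption~\ref{a:irr} cannot be dropped, but we do not claim that Assumptions~\ref{a:irr} and~\ref{a:dist} are necessary for each individual model. Third, we give no finite-sample algorithm. Irregular mechanisms can be approximated on compact sets by polynomials, so estimation rates would require a quantitative form of the gap. Finding such a form is a natural next question.

\begin{thebibliography}{99}\small
\bibitem{ahuja} K.~Ahuja, D.~Mahajan, Y.~Wang, Y.~Bengio. Interventional causal representation learning. \emph{ICML}, 2023.
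\bibitem{barin} V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien, P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024.
\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998. Chapters 2 and 8.
\bibitem{comon} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing} 36, 1994.
\bibitem{hp} A.~Hyv\"arinen, P.~Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks} 12, 1999.
\bibitem{jin} J.~Jin, V.~Syrgkanis. Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.
\bibitem{klr} A.~Kagan, Yu.~Linnik, C.~R.~Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{kivva} B.~Kivva, G.~Rajendran, P.~Ravikumar, B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
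\bibitem{kong} L.~Kong, B.~Huang, F.~Xie, E.~Xing, Y.~Chi, K.~Zhang. Identification of nonlinear latent hierarchical models. \emph{NeurIPS}, 2023.
\bibitem{kori} A.~Kori, P.~Sanchez, K.~Vilouras, B.~Glocker, S.~Tsaftaris. A causal ordering prior for unsupervised representation learning. arXiv:2307.05704, 2023.
\bibitem{manring} I.~Manring, K.~Huang. Kinks vs.\ smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
\bibitem{montagna} F.~Montagna, N.~Noceti, L.~Rosasco, K.~Zhang, F.~Locatello. Causal discovery with score matching on additive models with arbitrary noise. \emph{CLeaR}, 2023.
\bibitem{ng} I.~Ng, S.~Xie, X.~Dong, P.~Spirtes, K.~Zhang. Causal representation learning from general environments under nonparametric mixing. \emph{AISTATS}, 2025. arXiv:2604.23800.
\bibitem{ong} H.~Ong, B.~Lim, D.~Dayta, R.~Tan, K.~Ikeda. Towards unsupervised causal representation learning via latent additive noise model causal autoencoders. arXiv:2512.22150, 2025.
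\bibitem{rolland} P.~Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. \emph{ICML}, 2022.
\bibitem{varici} B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, A.~Kumar, A.~Tajer. Score-based causal representation learning: linear and general transformations. \emph{JMLR} 26, 2025.
\bibitem{wzu} R.~Welch, J.~Zhang, C.~Uhler. Identifiability guarantees for causal disentanglement from purely observational data. \emph{NeurIPS}, 2024. arXiv:2410.23620.
\bibitem{wu} P.~Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.
\end{thebibliography}

\appendix
\section{Proofs for Identifiability}\label{app:id}

The proofs of the lemmas and theorems use $g$ and $\hat g$ only through $T$. They apply to any homeomorphism that carries one latent law to the other and that, with its inverse, belongs to the mixing class. We use the following fact repeatedly.
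\begin{quote}
(F) A continuous function on $\R^n$ whose $\ell$-th partial derivative vanishes on a large set does not depend on its $\ell$-th argument.
\end{quote}
Indeed, a dense family of lines parallel to the $\ell$-th axis meets the exceptional set in finitely many points. The function is constant on these lines, and hence on all parallel lines by continuity.

\subsection{Proof of Lemma~\ref{lem:cov}}
\begin{proof}
In (AN) and (SM), take $\Omega=\hat\Omega=\R^n$. In (SA) we use three facts from \cite{bcr}. A semialgebraic map on $\R^n$ is Nash outside a closed semialgebraic set of dimension less than $n$. Semialgebraic bijections preserve dimension. A semialgebraic set of dimension less than $n$ lies in the zero set of a nonzero polynomial. If $A$ and $\hat A$ are the exceptional sets of $T$ and $T^{-1}$, we may therefore take $\Omega=\R^n\setminus(A\cup T^{-1}(\hat A))$ and $\hat\Omega=T(\Omega)$.

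The identity $p_Z=(p_{\hat Z}\circ T)|\det DT|$ holds almost everywhere on $\Omega$, hence everywhere on $\Omega$ by continuity. Its logarithmic gradient is the stated formula. Finally, $\nabla\log|\det DT|=\nabla(\det DT)/\det DT$ is regular.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leaf}}

We regard $z=T^{-1}(\hat z)$, and every function of $z$, as a function of $\hat z$. We first put Assumption~\ref{a:irr} in a convenient form.

\begin{lemma}\label{lem:freeze}
Under Assumption~\ref{a:irr}, if $f_i(z_{pa(i)})$ is regular along $\hat z_\ell$ on an open set $V\subseteq\hat\Omega$, then $\partial z_{pa(i)}/\partial\hat z_\ell=0$ on $V$.
\end{lemma}
\begin{proof}
The Jacobian of $\hat z\mapsto z_{pa(i)}$ has rank $m=|pa(i)|$. Suppose its $\ell$-th column is nonzero at a point of $V$. Complete this column to a basis with $m-1$ other columns, and fix the remaining coordinates of $\hat z$. By the inverse function theorem, the resulting map is a regular diffeomorphism $\Gamma$ on a small box. Then $f_i\circ\Gamma$ is regular along a coordinate, contrary to Assumption~\ref{a:irr}.
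\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
By Lemma~\ref{lem:cov}, $s_{\hat Z}$ is regular along $\hat z_\ell$ on $\hat\Omega$ if and only if $s_Z(z)$ is. If the non-leaf coordinates of $z$ do not depend on $\hat z_\ell$, this regularity follows from \eqref{eq:score}.

Conversely, suppose that $s_Z(z)$ is regular along $\hat z_\ell$. We show in reverse topological order that $\partial z_{pa(i)}/\partial\hat z_\ell=0$ on $\hat\Omega$ for each non-root $i$. Assume this for all $c\in ch(i)$. Then $f_c$ and $\partial_if_c$ are constant on segments in the direction $\hat z_\ell$. So each term $\psi_c'(z_c-f_c)\,\partial_if_c$ is regular along $\hat z_\ell$, and by \eqref{eq:score} so is $\psi_i'(e_i)$.

The set $V=\{\hat z\in\hat\Omega:\psi_i''(e_i)\ne0\}$ is open and dense, because $\hat z\mapsto(e_1,\dots,e_n)$ is a homeomorphism and $\psi_i''\ne0$ on a dense open set. Near each point of $V$ we can apply a regular local inverse of $\psi_i'$. Hence $e_i$ and $f_i=z_i-e_i$ are regular along $\hat z_\ell$ on $V$. Lemma~\ref{lem:freeze} gives $\partial z_{pa(i)}/\partial\hat z_\ell=0$ on $V$, and by continuity on $\hat\Omega$. This completes the induction. Every non-leaf is a parent of some node, so (F) finishes the proof.
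\end{proof}

\subsection{Proof of Lemma~\ref{lem:pa}}

Write $S=-\log p_Z$ and $\hat S=-\log p_{\hat Z}$. In (PA) both are $C^2$.

\begin{lemma}\label{lem:hyper}
In (PA), let $v\in\R^n$ and $G=\partial_vS$. If $G$ and $\nabla G$ vanish on a nonempty relatively open subset $F$ of a hyperplane, then $v=0$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=1$ we have $G'=v/\sigma_1^2$. For $n>1$, let node $n$ be a leaf and write $z=(y,z_n)$. Then
\[
G(z)=G_0(y)+e_n(z)\,b(y),\qquad b(y)=\big(v_n-\partial_vf_n(y)\big)/\sigma_n^2,
\]
where $G_0$ is the analogue of $G$ for the model without node $n$ and the direction $(v_1,\dots,v_{n-1})$. Since $\partial_nG=b$, both $b$ and $G_0$ vanish on the projection $F_0$ of $F$ to the $y$ coordinates.

If the hyperplane is not parallel to the $n$-th axis, then $F_0$ is open, so $\nabla G_0=0$ on $F_0$. Otherwise, shrink $F$ to $F_0\times I$, where $I$ is an interval and $F_0$ is relatively open in a hyperplane of $\R^{n-1}$. For $y\in F_0$, the vector $\nabla_yG=\nabla G_0+e_n\nabla b$ is affine in $z_n$ and vanishes for $z_n\in I$. So $\nabla b=0$, and again $\nabla G_0=0$ on $F_0$. In both cases the induction hypothesis gives $v_1=\dots=v_{n-1}=0$. Then $b=0$ gives $v_n=0$.
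\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pa}]
Choose a finite hyperplane arrangement such that $T$ is affine on each chamber. It suffices to show that the linear parts agree on any two chambers that share a facet $F$. Let $w\neq 0$ be normal to $F$. By continuity of $T$, these invertible linear parts are $A$ and $A+vw^\top$ for some $v$.

On each chamber, $S=\hat S\circ T-\log|\det DT|$. Continuity across $F$ shows that the two determinants have equal absolute value, so $1+w^\top A^{-1}v=\pm1$. With the value $-1$, the map $T$ would fold both sides of $F$ onto the same side of $T(F)$, contradicting injectivity. Hence $w^\top A^{-1}v=0$.

Fix $z$ in the relative interior of $F$. Computing $\nabla S(z)$ from both sides gives $v^\top\nabla\hat S(Tz)=0$. Put $H=\nabla^2\hat S(Tz)$, $r=A^\top Hv$ and $\alpha=v^\top Hv$. Computing $\nabla^2S(z)$ from both sides gives
\[
rw^\top+wr^\top+\alpha ww^\top=0,
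\]
so $r=-\alpha w/2$. Then $\alpha=(A^{-1}v)^\top r=-\tfrac{\alpha}{2}w^\top A^{-1}v=0$. Thus $r=0$ and $Hv=0$.

We have shown that $\partial_v\hat S$ and its gradient vanish on a relatively open subset of the hyperplane containing $T(F)$. Lemma~\ref{lem:hyper}, applied to the candidate, gives $v=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:layers}}
\begin{proof}
Let $L$ and $\hat L$ be the sets of leaves. We claim that $z_{L^c}$ does not depend on $\hat z_\ell$ for any $\ell\in\hat L$. In (SA), (AN) and (SM), formula \eqref{eq:score} for the candidate shows that $s_{\hat Z}$ is regular along $\hat z_\ell$. The claim then follows from Lemma~\ref{lem:leaf}.

In (PA), the same formula shows that $s_{\hat Z}$ is affine in $\hat z_\ell$. By Lemma~\ref{lem:pa}, $s_Z$ is therefore affine on all lines in the constant direction $v=\partial z/\partial\hat z_\ell$. Suppose that $v_{pa(c)}=0$ for all children $c$ of a non-root $i$. Then the sum in \eqref{eq:score} is affine on these lines, and hence so are $e_i$ and $f_i$. Assumption~\ref{a:irr} gives $v_{pa(i)}=0$. Induction in reverse topological order proves the claim.

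By the claim, the columns of $DT^{-1}$ indexed by $\hat L$ are supported on $L$ at every point of $\hat\Omega$, where we take $\Omega=\hat\Omega=\R^n$ in (PA). They are linearly independent, so $\hat n_0\le n_0$.

Suppose that $\hat n_0=n_0$. Then $DT^{-1}$ is block triangular with square diagonal blocks, and so is $DT$. By (F), $\hat z_{\hat L^c}$ does not depend on $z_L$. Thus $z_{L^c}$ and $\hat z_{\hat L^c}$ are functions of each other. These two functions are mutually inverse. They belong to the mixing class, since they arise from $T$ and $T^{-1}$ by fixing and discarding coordinates. Deleting the leaves preserves Assumptions~\ref{a:anm} and~\ref{a:irr} and lowers each remaining layer index by one. Induction proves the inequality in (a), and also (b). If the candidate satisfies Assumption~\ref{a:irr}, exchanging the two models gives equality.

For (c), layer $k$ of $\hat Z$ equals $C_kZ_{layer(k)}$ plus an affine function of $Z_{>k}$, with $C_k$ invertible. So the candidate's noise vector for that layer equals $C_k\cE_{layer(k)}$ plus a function of $Z_{>k}$. Both noise vectors have conditional mean zero given $Z_{>k}$, so this function vanishes.
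\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

Fix $k$, and write $y=z_{>k}$, $u=z_{layer(k)}\in\R^m$, $N=N_k$ and $\hat N=\hat N_k$. Let $f(y)\in\R^m$ collect the mechanisms of the layer. The next lemma lets us differentiate an identity with respect to the \emph{values} of the mechanisms while holding $y$ fixed.

\begin{lemma}\label{lem:flat}
Let $\Phi(y,\theta)$ be regular near $(y_0,f_N(y_0))$, with $\Phi(y,f_N(y))=0$ for $y$ near $y_0$. Under Assumption~\ref{a:dist}, all derivatives of $\Phi$ in $\theta$ vanish at $(y,f_N(y))$ for $y$ near $y_0$.
\end{lemma}
\begin{proof}
If $\partial_{\theta_a}\Phi\ne0$ at such a point, the implicit function theorem expresses $f_a$ locally as a regular function of $y$ and the other mechanisms. This is excluded. So $\partial_{\theta_a}\Phi$ satisfies the same hypothesis as $\Phi$, and we can iterate.
\end{proof}

We also use the Darmois--Skitovich theorem \cite{klr}, in the manner of linear independent component analysis \cite{comon}. It states that if $V_1,\dots,V_p$ are independent and $\sum_j a_jV_j$ is independent of $\sum_j b_jV_j$, then $V_j$ is Gaussian or constant whenever $a_jb_j\ne0$.

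\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Theorem~\ref{thm:layers}, $T^{(k)}(y,u)=(Y(y),U(y,u))$, where $Y$ and each $U(y,\cdot)$ are homeomorphisms. Put $h(y)=\hat f(Y(y))$. Dividing the change of variables formula for $T^{(k)}$ by that for $Y$ gives
\begin{equation}\label{eq:cond}
\sum_i\psi_i(u_i-f_i(y))=\sum_j\hat\psi_j(U_j(y,u)-h_j(y))-\log|\det D_uU(y,u)| .
\end{equation}
This holds on a set $\{P(y,u)\ne0\}$ on which $U$ is regular, where $P$ is a nonzero polynomial. Write $\epsilon=u-f(y)$ and $\hat\epsilon=U(y,u)-h(y)=:W_y(\epsilon)$. Each $W_y$ is a homeomorphism of $\R^m$, and $W_y(\epsilon)$ is jointly continuous. Whenever $P(y,\cdot)\not\equiv0$, equation \eqref{eq:cond} shows that $W_y$ carries the true noise law of the layer to that of the candidate.

\medskip\noindent\emph{Step 1: two identities.}
Choose $(y_0,u_0)$ with $P(y_0,u_0)\ne0$ and $\hat\psi_j''(\hat\epsilon_j)\ne0$ for all $j$. Such points are dense. With $\psi'$ and $\hat\psi'$ acting entrywise, the $u$-gradient of \eqref{eq:cond} reads
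\[
\hat\psi'(U-h(y))=(D_uU)^{-\top}\big[\psi'(u-f(y))+\nabla_u\log|\det D_uU|\big].
\]
Set $u=u_0$ and invert each $\hat\psi_j'$ locally. This gives $h_j(y)=\Theta_j(y,f_N(y))$ for $j\in\hat N$ and $y$ near $y_0$, with $\Theta_j$ regular. Set $\theta_i=0$ and $\Theta_j=0$ for roots, and define
\[
\Delta(y,u,\theta)=\sum_i\psi_i(u_i-\theta_i)-\sum_j\hat\psi_j\big(U_j(y,u)-\Theta_j(y,\theta)\big)+\log|\det D_uU(y,u)| .
\]
For \emph{every} $u$ with $P(y_0,u)\ne0$, the function $(y,\theta)\mapsto\nabla_u\Delta$ is regular near $(y_0,f_N(y_0))$ and vanishes when $\theta=f_N(y)$. By Lemma~\ref{lem:flat}, its $\theta$-derivatives vanish at $(y_0,f_N(y_0))$.

So the first and second $\theta$-derivatives of $\Delta$ at $(y_0,u,f_N(y_0))$ have zero $u$-gradient on a large set. They do not involve the determinant and extend continuously to all $u\in\R^m$. By (F) they are constant in $u$. Let $B_{ja}=\partial_{\theta_a}\Theta_j$ and $C_{jab}=\partial_{\theta_a}\partial_{\theta_b}\Theta_j$, evaluated at $(y_0,f_N(y_0))$. For all $a,b\in N$ and $\epsilon\in\R^m$, with $\hat\epsilon=W_{y_0}(\epsilon)$, we obtain
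\begin{align}
\psi_a'(\epsilon_a)&=\sum_{j\in\hat N}B_{ja}\hat\psi_j'(\hat\epsilon_j)+\text{const},\label{eq:one}\\
\delta_{ab}\,\psi_a''(\epsilon_a)&=\sum_{j\in\hat N}\big[B_{ja}B_{jb}\hat\psi_j''(\hat\epsilon_j)-C_{jab}\hat\psi_j'(\hat\epsilon_j)\big]+\text{const}.\label{eq:two}
\end{align}
The functions $\psi_a'(\epsilon_a)$ are linearly independent modulo constants. By \eqref{eq:one}, $B$ has independent columns, so $|N|\le|\hat N|$. Exchanging the models gives $|N|=|\hat N|$. Hence $B$ is invertible.

\medskip\noindent\emph{Step 2: the structure of $B$.}
Draw $\epsilon$ from the true noise law, and put $\xi_a=\psi_a'(\epsilon_a)$ and $\hat\xi_j=\hat\psi_j'(\hat\epsilon_j)$ for $a\in N$, $j\in\hat N$. Each of these vectors has independent, nonconstant entries, and $\xi=B^\top\hat\xi+\text{const}$. We need one observation.
\begin{quote}
(G) If $V$ has density $e^{-\psi}$, $\psi''=\alpha\psi'+\beta$, and $\psi'(V)$ is a nonconstant Gaussian, then $V$ is Gaussian.
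\end{quote}
Indeed, for $\alpha\ne0$ the solution $\psi'(x)=ce^{\alpha x}-\beta/\alpha$ is bounded on one side. So $\alpha=0$ and $\psi$ is quadratic.

Let $J$ index the rows of $B$ with exactly one nonzero entry, and let $A$ index the columns containing these entries. Write $J^c=\hat N\setminus J$ and $A^c=N\setminus A$. Since $B$ is invertible and $B_{J,A^c}=0$, the block $B_{J,A}$ is a scaled permutation and $B_{J^c,A^c}$ is invertible. Hence $\hat\xi_{J^c}$ is a function of $\xi_{A^c}$.

Let $a\in A$ be matched with $j\in J$. Then $\xi_a=B_{ja}\hat\xi_j+B_{J^c,a}^\top\hat\xi_{J^c}+\text{const}$, and both $\xi_a$ and $\hat\xi_j$ are independent of $\hat\xi_{J^c}$. Distinct translates of a probability law differ, so conditioning on $\hat\xi_{J^c}$ shows that $B_{J^c,a}^\top\hat\xi_{J^c}$ is constant. Thus $B_{J^c,A}=0$. In particular, either $A^c$ is empty or $|A^c|\ge2$.

Let $j\in J^c$, and choose $a\ne b$ with $B_{ja}B_{jb}\ne0$. By Darmois--Skitovich, $\hat\xi_j$ is Gaussian. The left side of \eqref{eq:two} is zero and $\hat\epsilon$ ranges over all of $\R^m$, so each summand on the right is constant. By (G), $\hat\epsilon_j$ is Gaussian.

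Let $a\in A^c$. Then $\xi_a$ is an affine combination of the independent Gaussians $\hat\xi_j$, $j\in J^c$. In \eqref{eq:two} with $b=a$, all terms $B_{ja}^2\hat\psi_j''$ are constant. So $\psi_a''(\epsilon_a)$ is an affine function of $\hat\xi$, and hence of $\xi$. Fixing the other entries of $\epsilon$ and applying (G) shows that $\epsilon_a$ is Gaussian. Since Gaussian scores are affine, \eqref{eq:one} makes $\hat\epsilon_{J^c}$ an affine function of $\epsilon_{A^c}$.

\medskip\noindent\emph{Step 3: matched coordinates.}
For a matched pair $(a,j)$, equation \eqref{eq:one} reads $\psi_a'(\epsilon_a)=\lambda\hat\psi_j'(\hat\epsilon_j)+c$ with $\lambda\ne0$. Neither derivative is constant on an interval. By connectedness, $\hat\epsilon_j$ is therefore constant on each hyperplane $\{\epsilon_a=x\}$, and the same holds with the roles exchanged. So $\hat\epsilon_j=w(\epsilon_a)$ for a homeomorphism $w$ of $\R$ carrying $q_a$ to $\hat q_j$.

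There are exactly two such homeomorphisms, one increasing and one decreasing. Both are smooth and satisfy $q_a=(\hat q_j\circ w)|w'|$. Multiplying $\psi_a'=\lambda\,\hat\psi_j'\circ w+c$ by this density gives
\[
q_a'=\pm\lambda\,(\hat q_j\circ w)'-c\,q_a .
\]
Both densities vanish at infinity, so integration over $\R$ gives $c=0$. It follows that $q_a=\pm\lambda\,\hat q_j\circ w$. Thus $|w'|=|\lambda|$, and $w$ is affine.

\medskip\noindent\emph{Step 4: all values of $y$.}
For a dense set of $y$, we have shown that $W_y$ carries one noise law to the other and that $W_y(\epsilon)_{\hat N}=M(y)\epsilon_N+\mu(y)$. By continuity, both properties hold for all $y$, with continuous $M$ and $\mu$. The square matrix $M(y)$ is invertible because $W_y$ is onto. For standard Gaussian noises, comparing means and covariances gives $\mu=0$ and $MM^\top=I$.

If at most one entry of $\cE_N$ is Gaussian, then $A^c$ is empty by Step~2. By Step~3, on the dense set $(M(y),\mu(y))$ is determined by a permutation and a choice of signs. A continuous function on a Euclidean space that takes finitely many values on a dense set is constant.
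\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}
\begin{proof}
By Theorem~\ref{thm:noise}, we can give the non-roots of the two models common labels such that
\begin{equation}\label{eq:match}
\hat z_i-\hat f_i(\hat z_{\widehat{pa}(i)})=c_i\big(z_i-f_i(z_{pa(i)})\big)+d_i,\qquad c_i\ne0 .
\end{equation}
For $\ell\notin\widehat{pa}(i)$, this identity shows that $f_i(z_{pa(i)})$ is regular along $\hat z_\ell$ on $\hat\Omega$. By Lemma~\ref{lem:freeze} and (F), $z_{pa(i)}$ is a function of $\hat z_{\widehat{pa}(i)}$. The converse holds by symmetry. By \eqref{eq:match}, $\hat z_i-c_iz_i$ is then a function of $z_{pa(i)}$.

\medskip\noindent\emph{The graph.}
At a fixed point of $\Omega$, both $(dz_j)_j$ and $(d\hat z_j)_j$ are bases of the dual space. For non-roots $i$, put
\[
P_i=\operatorname{span}\{dz_j:j\in pa(i)\},\qquad P_i^+=P_i+\operatorname{span}\{dz_i\}.
\]
By the previous paragraph, the candidate defines the same subspaces. For non-roots $i$ and $j$, we have $j\in pa(i)$ if and only if $P_i\cap P_j^+\ne P_i\cap P_j$. So the two graphs have the same edges between non-roots.

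For every nonempty set $I$ of non-roots, $\dim\bigcap_{i\in I}P_i$ is the number of nodes $j$ with $I\subseteq ch(j)$. For empty $I$ this number is $n$. By inclusion--exclusion, the two graphs have equally many nodes with any given set of children. The non-roots already agree, so the roots can be matched with equal sets of children. With this labeling, $\hat\cG=\cG$.

\medskip\noindent\emph{The variables.}
For each $i\in ch(j)$, $\hat z_j$ is a function of $z_{pa(i)}$. Hence it depends only on the coordinates in $D(j)=\{l:ch(j)\subseteq ch(l)\}$. For a non-root $j$, the difference $\hat z_j-c_jz_j$ therefore depends only on the coordinates in $D(j)\cap pa(j)=sur(j)$.

Finally, let $r$ be a root such that no other root has the same children, and put $D=D(r)\setminus\{r\}$. No node of $D$ is a descendant of $r$, since that would create a cycle through a child of $r$. For $l\in D$, we claim that $\hat z_l$ depends only on $z_D$. We have $D(l)\subseteq D(r)$, so only $z_r$ has to be excluded. If $l$ is a non-root, then $r\notin sur(l)$ because $l$ is not a child of $r$. If $l$ is a root, then $r\notin D(l)$ because $ch(l)\ne ch(r)$. The same argument applies to $T^{-1}$.

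Thus $z_D\mapsto\hat z_D$ and $(z_r,z_D)\mapsto(\hat z_r,\hat z_D)$ are homeomorphisms. A root is independent of its non-descendants in both models. So for almost every $z_D$, the homeomorphism $z_r\mapsto\hat z_r$ carries $q_r$ to $\hat q_r$. There are only two such maps, and by continuity the choice does not depend on $z_D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:imp}}
\begin{proof}
In each case we define a diffeomorphism $T$ that is rational with rational inverse, and we set $\hat g=g\circ T^{-1}$.

(a) Take $T=(e_1,\dots,e_n)$. This triangular polynomial map has a polynomial inverse, and $T(Z)=\cE$.

(b) If $j\in pa(i)$ and $l\in sur(j)$, then $i\in ch(j)\subseteq ch(l)$, so $l\in pa(i)$. The stated triangular map therefore induces a polynomial automorphism $T_{pa(i)}$ of $\R^{pa(i)}$. Hence $\hat Z$ follows an additive noise model with the same graph and noises, and with mechanisms $\hat f_i=(f_i+\phi_i)\circ T_{pa(i)}^{-1}$. Assumptions~\ref{a:irr} and~\ref{a:dist} are preserved by adding regular functions to mechanisms and by regular changes of their arguments.

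(c) The new noise $Q(Z_1)(\cE_2,\cE_3)^\top$ is standard Gaussian and independent of $Z_1$. The new mechanisms are $(\hat f_2,\hat f_3)^\top=Q(z_1)(f_2,f_3)^\top$. A regular relation $\hat f_2=\Phi(z_1,\hat f_3)$, or its reverse, would give a regular function of $(z_1,\theta)$ that vanishes at $\theta=(f_2,f_3)$ and has nonzero $\theta$-gradient. Lemma~\ref{lem:flat} excludes this. So Assumption~\ref{a:dist} holds, and it implies Assumption~\ref{a:irr} because each mechanism has one argument.

(d) The stated map $R$ of the plane preserves radius and area, and hence the standard Gaussian law. Take $\hat f_3=f_3\circ R^{-1}$ and use the invariance noted in (b).
\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

\subsection{Shallow $\tanh$ networks}
\begin{proof}
For almost all parameters, the following hold. All $a_{ik}$ are nonzero. The weight vectors of node $i$ span $\R^{pa(i)}$, and its hyperplanes $\{w_{ik}^\top x+b_{ik}=0\}$ are distinct. The weight vectors of all nodes together, viewed in $\R^n$, are linearly independent over $\mathbb Q$.

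\medskip\noindent\emph{Assumption~\ref{a:irr}.}
Drop the index $i$ and write $f=\sum_ka_k\tanh u_k$, with $u_k(x)=w_k^\top x+b_k$. The poles of $\tanh$ form the set $\Lambda=\sqrt{-1}\,\pi(\mathbb Z+\frac12)$. Let $\mathcal C$ be the family of irreducible algebraic curves in $\mathbb C^2$ that contain infinitely many points of $\Lambda^2$. By B\'ezout's theorem, an irreducible curve of degree $D$ is determined by any $D^2+1$ of its points. So $\mathcal C$ is countable.

For $j\ne k$ and $C\in\mathcal C$, the set of real $x$ with $(u_j(x),u_k(x))\in C$ has measure zero. This is clear if $w_j$ and $w_k$ are linearly independent. Otherwise $u_k=\lambda u_j+\beta$ with $\lambda,\beta$ real and $\beta\ne0$. The complex line with this equation misses $\Lambda^2$, so it differs from $C$ and meets $C$ in finitely many points. The set is then a finite union of hyperplanes.

Suppose that Assumption~\ref{a:irr} fails for some $\Gamma$. Choose a point $x_0$ in its image outside these countably many null sets. There is a nonconstant Nash curve $\gamma$ through $x_0$ such that $F=f\circ\gamma$ is Nash. The algebraic functions $\gamma$ and $F$ extend to meromorphic functions on one compact connected Riemann surface. Away from the finitely many poles of $\gamma$, the identity $F=\sum_ka_k\tanh(u_k\circ\gamma)$ persists by analytic continuation.

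Since the $w_k$ span, some $u_j\circ\gamma$ is nonconstant. It takes every value of $\Lambda$, each finitely often, so $\tanh(u_j\circ\gamma)$ has infinitely many poles. As $F$ has finitely many, infinitely many of them are also poles of $\tanh(u_k\circ\gamma)$ for one $k\ne j$. Any two meromorphic functions on a compact Riemann surface are algebraically dependent. Hence $(u_j\circ\gamma,u_k\circ\gamma)$ takes values in an irreducible curve, and this curve belongs to $\mathcal C$. This contradicts the choice of $x_0$.

\medskip\noindent\emph{Assumption~\ref{a:dist}.}
Distinct monomials in the functions $\exp(2w_{ik}^\top y+2b_{ik})$ are multiples of exponentials of distinct linear forms, so they are linearly independent over $\R[y]$. These functions are therefore algebraically independent over $\R(y)$. The mechanisms of a layer are nonconstant rational functions of disjoint groups of them, and so are algebraically independent over $\R(y)$ too. A Nash relation on an open set would give a nontrivial polynomial relation there, and hence everywhere by analyticity.
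\end{proof}

\subsection{Generic $C^2$ mechanisms}
\begin{proof}
Nash and analytic functions are smooth, so it suffices to treat (SM). We follow the classical category argument for nowhere differentiable functions. The space is completely metrizable, so it is enough to cover the failures by countably many closed sets with empty interior. For fixed $x_0$, the functions
\begin{equation}\label{eq:cusp}
p(x)+\delta\,\|x-x_0\|^{5/2},\qquad p\text{ a polynomial},\quad\delta\ne0,
\end{equation}
are dense in $C^2$.

Suppose that $f_i$ violates Assumption~\ref{a:irr}. Then it is smooth along a smooth curve with nonzero velocity through a rational point $x_0$. We apply Taylor's theorem and use that $f_i$ is locally Lipschitz. For some integer $K$, there are $v,w,a,b$ of norm at most $K$, with $\|v\|\ge1/K$, such that
\[
|f_i(x_0+vt+wt^2)-f_i(x_0)-at-bt^2|\le K|t|^3\qquad\text{for }|t|\le1/K .
\]
For fixed $(i,x_0,K)$, the set of mechanisms with this property is closed, since $(v,w,a,b)$ ranges over a compact set. It contains no $f_i$ of the form \eqref{eq:cusp}, because such a function contributes the term $\delta\|v\|^{5/2}|t|^{5/2}$. So its interior is empty.

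Suppose that Assumption~\ref{a:dist} fails for $i\in N_k$ near a rational point $y_0$. Put $F_j(t)=f_j(y_0+t\mathbf 1)-f_j(y_0)=O(t)$, and expand $\Phi$ to second order. For some integer $K$, there is a polynomial $R$ of degree at most two, with coefficients bounded by $K$, such that
\[
\big|F_i(t)-R\big(t,(F_j(t))_{j\in N_k\setminus\{i\}}\big)\big|\le K|t|^3\qquad\text{for }|t|\le1/K .
\]
For fixed $(i,y_0,K)$, this again defines a closed set. It misses the dense set of tuples in which $f_i$ has the form \eqref{eq:cusp} with $x_0=(y_0)_{pa(i)}$ and all other mechanisms are polynomials. So its interior is empty, and Baire's theorem completes the proof.
\end{proof}

\end{document}
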